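# A Short Proof of the Corrected Rounding Bound for Constrained Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how an approximate minimizer of a submodular function on $n$ elements is obtained by thresholding an $\eta_{\rm C}$-suboptimal point of the total variation problem on the box $[-\varepsilon,\varepsilon]^n$. Sesh Kumar, Bach and Pock state that some suplevel set has error at most $\eta_{\rm C}/(4\varepsilon)+\sqrt{n\eta_{\rm C}/2}$. Their argument uses the duality gaps of a parametric family of discrete problems. We instead compare the given point with one explicit vector, using only the definition and convexity of the Lovász extension. The stated constant needs a correction: the bound always holds with $2\varepsilon$ in place of $4\varepsilon$, while for $n\ge2$ the original bound is valid exactly when $\eta_{\rm C}\le(3+2\sqrt2)n\varepsilon^2$. Both guarantees follow from a single estimate, which is optimal for every even $n$.

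## 1 Introduction

Let $V=\{1,\dots,n\}$. A set function $F:2^V\to\mathbb R$ is submodular if $F(A)+F(B)\ge F(A\cup B)+F(A\cap B)$ for all $A,B\subseteq V$. Throughout, $F$ is submodular and $F(\varnothing)=0$. When $F$ is a sum of simple submodular functions, it is often minimized by approximately solving a convex problem built from its Lovász extension $f$, and then thresholding the result. The analysis of such a method needs a bound that converts continuous accuracy into discrete accuracy.

**Problem setting and approach.** For $\varepsilon\in(0,+\infty]$, let $K=\{w\in\mathbb R^n:\|w\|_\infty\le\varepsilon\}$. The constrained total variation problem of Sesh Kumar, Bach and Pock [1] is

$$\min_{w\in K}\ J(w),\qquad J(w):=f(w)+\tfrac12\|w\|_2^2. \tag{1}$$

Their main guarantee [1, Prop. 2] states that if $w\in K$ has suboptimality $\eta_{\rm C}$, then some suplevel set $\{w\ge\alpha\}=\{j:w_j\ge\alpha\}$ satisfies

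$$F(\{w\ge\alpha\})-\min F\ \le\ \frac{\eta_{\rm C}}{4\varepsilon}+\sqrt{\frac{n\eta_{\rm C}}2}. \tag{2}$$

As printed, Eq. (2) is false. Take $n=2$, $\varepsilon=1$, the modular function $F$ with weights $(-13,13)$, and $w=0$. The minimum of $J$ is $-25$, at $(1,-1)$, so $\eta_{\rm C}=25$ and the right-hand side is $11.25$. The only suplevel sets are $\varnothing$ and $V$, and both have error $13$.

We prove a corrected bound, which implies Eq. (2) for every triple $(n,\varepsilon,\eta_{\rm C})$ for which Eq. (2) is valid. The idea is to remove the part of $w$ lying between the levels $-c$ and $c$, and to put in its place the $\pm c$ sign vector of a minimizer of $F$. This lowers $f$ by at least $2c$ times the rounding error, and raises the quadratic term by at most $nc^2/2$.

**Related work.** For exact solutions and $\varepsilon=+\infty$, thresholding at zero goes back to Fujishige [2]. Chakrabarty, Jain and Kothari [3] gave a robust version for approximate minimum-norm points of the base polytope. The closest result is that of Bach [4, Prop. 10.5], which converts a duality gap $\eta_{\rm C}$ into a discrete gap $\sqrt{n\eta_{\rm C}/2}$ when $\varepsilon=+\infty$. The proof in [1] adapts it to the box. This route has three ingredients:

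1. a dual point whose gap with $w$ is at most $\eta_{\rm C}$, which strong duality supplies when only primal suboptimality is assumed;
2. an identity writing that gap as an integral of the duality gaps of the problems $\min_A F(A)+\alpha|A|$ [4, Chapter 8];
3. a perturbation estimate leading from these problems back to $F$.

Our proof needs none of the three. From [4, 1] we keep the idea of averaging over thresholds in a window $[-c,c]$ and then optimizing $c$. Splitting a function into truncations and modifying one piece is also classical. It is used for functions of least gradient by Bombieri, De Giorgi and Giusti [5], and our construction is a quantitative discrete form of that device.

**Contributions.** Section 3.1 contains the whole proof of the rounding bound. Section 3.2 shows that the same vector gives a certified bound when a dual point is available. Section 4 proves optimality for even $n$ and determines exactly when Eq. (2) holds. The algorithms of [1] are not revisited, and the correction does not affect their rates.

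## 2 Review of the Lovász Extension

**Definition.** If $x\in\mathbb R^n$ is sorted as $x_{j_1}\ge\dots\ge x_{j_n}$, then

$$f(x)=\sum_{k=1}^{n-1}(x_{j_k}-x_{j_{k+1}})F(\{j_1,\dots,j_k\})+x_{j_n}F(V). \tag{3}$$

The value does not depend on how ties are broken. For $x\in[-c,c]^n$, the definition can be written as

$$f(x)=\int_{-c}^cF(\{x\ge\alpha\})\,d\alpha-cF(V), \tag{4}$$

since the integrand equals $F(V)$ on $[-c,x_{j_n}]$, equals $F(\{j_1,\dots,j_k\})$ on $(x_{j_{k+1}},x_{j_k}]$, and vanishes above $x_{j_1}$.

**Subadditivity.** The extension of a submodular function is convex [6]. It is also positively homogeneous, so

$$f(x+y)\le f(x)+f(y). \tag{5}$$

Equality holds if one ordering sorts both $x$ and $y$, because Eq. (3) is linear for a fixed ordering.

**Base polytope.** This paragraph is used only in Section 3.2. Write $s(A)=\sum_{j\in A}s_j$, and let $B(F)$ be the set of $s\in\mathbb R^n$ with $s(V)=F(V)$ and $s(A)\le F(A)$ for all $A\subseteq V$. Replacing $F$ by $s$ in Eq. (3) gives $s^\top x$, so $s^\top x\le f(x)$ for every $s\in B(F)$. For such $s$, the number $s_-(V)=\sum_j\min(s_j,0)=\min_A s(A)$ is a lower bound on $\min F$.

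## 3 Rounding with Constrained Total Variation

The argument applies to any submodular $F$, and in particular to a sum $F=\sum_{i=1}^rF_i$, for which $f=\sum_{i=1}^rf_i$. For $\eta_{\rm C}\ge0$, define

$$\eta_{\rm D}=\begin{cases}\sqrt{n\eta_{\rm C}/2}&\text{if }\eta_{\rm C}\le n\varepsilon^2/2,\\[4pt] \dfrac{\eta_{\rm C}}{2\varepsilon}+\dfrac{n\varepsilon}4&\text{otherwise.}\end{cases} \tag{6}$$

In the second case $n\varepsilon/4\le\sqrt{n\eta_{\rm C}/2}$. Hence, with the convention $1/\infty=0$, we always have

$$\eta_{\rm D}\le\frac{\eta_{\rm C}}{2\varepsilon}+\sqrt{\frac{n\eta_{\rm C}}2}. \tag{7}$$

### 3.1 Primal candidates

**Proposition 1.** *Let $w\in K$ satisfy $J(w)-\min_KJ\le\eta_{\rm C}$. Then some suplevel set satisfies $F(\{w\ge\alpha\})-\min F\le\eta_{\rm D}$. If $\eta_{\rm C}=0$, one may take $\alpha=0$.*

**Proof.** Let $A$ minimize $F$, and fix a real number $c$ with $0<c\le\varepsilon$. Define

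$$p_j=\max\{-c,\min\{w_j,c\}\},\qquad q_j=\begin{cases}c&\text{if }j\in A,\\-c&\text{if }j\notin A,\end{cases}\qquad z=w-p.$$

We compare $w=z+p$ with $v=z+q$. Since $|v_j|\le|z_j|+c=\max\{|w_j|,c\}$, we have

$$v\in K\qquad\text{and}\qquad\|v\|_2^2\le\|w\|_2^2+nc^2. \tag{8}$$

Both $p_j$ and $z_j$ are nondecreasing functions of $w_j$, so an ordering that sorts $w$ also sorts $p$ and $z$. Thus $f(w)=f(z)+f(p)$, whereas $f(v)\le f(z)+f(q)$ by Eq. (5). For $-c<\alpha\le c$, we have $\{p\ge\alpha\}=\{w\ge\alpha\}$ and $\{q\ge\alpha\}=A$. Eqs. (8) and (4) therefore give

$$\begin{aligned}\eta_{\rm C}\ \ge\ J(w)-J(v)\ &\ge\ f(p)-f(q)-\frac{nc^2}2\\ &=\ \int_{-c}^c\big[F(\{w\ge\alpha\})-F(A)\big]\,d\alpha-\frac{nc^2}2.\end{aligned} \tag{9}$$

So some $\alpha\in[-c,c]$ satisfies

$$F(\{w\ge\alpha\})-\min F\le\frac{\eta_{\rm C}}{2c}+\frac{nc}4. \tag{10}$$

If $\eta_{\rm C}>0$, the choice $c=\min\{\varepsilon,\sqrt{2\eta_{\rm C}/n}\}$ makes the right-hand side equal to $\eta_{\rm D}$.

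If $\eta_{\rm C}=0$, take $c$ small enough that $\{w\ge\alpha\}=\{w\ge0\}$ for all $\alpha\in[-c,0]$. The integrand in Eq. (9) is nonnegative, so $F(\{w\ge0\})-\min F\le nc/2$. Now let $c\to0$. ∎

### 3.2 Primal-dual candidates

The proofs in [4, 1] bound a discrete duality gap, which can be evaluated without knowing $\min F$. The same vector $v$ gives this form too. The dual objective of Eq. (1) at $s\in B(F)$ is

$$D(s)=\min_{x\in K}\ s^\top x+\tfrac12\|x\|_2^2.$$

**Proposition 2.** *Let $w\in K$ and $s\in B(F)$ satisfy $J(w)-D(s)\le\eta_{\rm C}$. Then some suplevel set satisfies $F(\{w\ge\alpha\})-s_-(V)\le\eta_{\rm D}$.*

**Proof.** Define $p,q,z,v$ as above, now with $A=\{j:s_j<0\}$. Then $s^\top q=2c\,s_-(V)-cF(V)$ and $s^\top z\le f(z)$. Using $f(w)=f(z)+f(p)$ and Eqs. (8) and (4),

$$\begin{aligned}\eta_{\rm C}\ \ge\ J(w)-s^\top v-\tfrac12\|v\|_2^2\ &\ge\ f(p)-s^\top q-\frac{nc^2}2\\ &=\ \int_{-c}^c\big[F(\{w\ge\alpha\})-s_-(V)\big]\,d\alpha-\frac{nc^2}2.\end{aligned}$$

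This is Eq. (9) with $s_-(V)$ in place of $F(A)$. The integrand is again nonnegative, so the same choices of $c$ finish the proof. ∎

For $\varepsilon=+\infty$, this recovers [4, Prop. 10.5] with the same constant.

## 4 Theoretical Analysis of the Constants

We now compare $\eta_{\rm D}$ with the worst case and with Eq. (2). Modular functions suffice for the lower bounds.

**Proposition 3.** *Let $n\ge2$ and $\eta_{\rm C}\ge0$. Assume that $n$ is even or that $\eta_{\rm C}\ge\frac32n\varepsilon^2$. Then there are a modular function $F$ and a point $w\in K$ with suboptimality exactly $\eta_{\rm C}$, all of whose suplevel sets have error exactly $\eta_{\rm D}$.*

**Proof.** Let $k=\lfloor n/2\rfloor$. Set $u_j=-\eta_{\rm D}/k$ for $j\le k$ and $u_j=\eta_{\rm D}/(n-k)$ for $j>k$. Take $F(A)=\sum_{j\in A}u_j$ and $w=0$. The suplevel sets $\varnothing$ and $V$ both have value $0$, while $\min F=-\eta_{\rm D}$. The suboptimality of $w$ is

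$$S=\sum_{j=1}^n\ \max_{|x|\le\varepsilon}\big(-u_jx-\tfrac12x^2\big).$$

If $\eta_{\rm C}\le n\varepsilon^2/2$, then $n$ is even and $|u_j|=\sqrt{2\eta_{\rm C}/n}\le\varepsilon$ for all $j$. Hence $S=\frac12\|u\|_2^2=\eta_{\rm C}$.

Otherwise, Eq. (6) gives $\eta_{\rm D}\ge n\varepsilon/2$. For odd $n$, the hypothesis improves this to $\eta_{\rm D}\ge n\varepsilon$. In both cases $|u_j|\ge\varepsilon$ for all $j$, so

$$S=\varepsilon\|u\|_1-\frac{n\varepsilon^2}2=2\varepsilon\eta_{\rm D}-\frac{n\varepsilon^2}2=\eta_{\rm C}.\qquad∎$$

**Proposition 4.** *Fix $n\ge1$, $0<\varepsilon<\infty$ and $\eta_{\rm C}\ge0$. The following are equivalent:*

*(a) For every submodular $F$, every $w\in K$ with suboptimality $\eta_{\rm C}$ has a suplevel set satisfying Eq. (2).*

*(b) Either $n=1$ or $\eta_{\rm C}\le(3+2\sqrt2)\,n\varepsilon^2$.*

**Proof.** For $n=1$, both subsets of $V$ are suplevel sets, so (a) holds. Let $n\ge2$ and $\rho=\eta_{\rm C}/(n\varepsilon^2)$. If $\rho\le1/2$, then $\eta_{\rm D}$ is the second term in the bound of Eq. (2), and Proposition 1 gives (a). If $\rho>1/2$, then $\eta_{\rm D}$ is at most that bound exactly when

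$$\frac\rho2+\frac14\le\frac\rho4+\sqrt{\frac\rho2}\iff(\rho+1)^2\le8\rho\iff\rho\le3+2\sqrt2.$$

In this range Proposition 1 again gives (a). Beyond it $\rho>3/2$, and Proposition 3 gives a counterexample. ∎

**The constant in Eq. (2).** Fix $n\ge2$ and a finite $\varepsilon$, and let $\eta_{\rm C}\to\infty$ in Proposition 3. This shows that the coefficient $1/2$ of $\eta_{\rm C}/\varepsilon$ in Eq. (7) cannot be lowered, whatever constant multiplies the square root. The argument in [1] reaches the bound $\inf_{0<c\le\varepsilon}\{\eta_{\rm C}/(2c)+nc\}$, which is correct and also follows from Eq. (10). The error is an arithmetic slip in evaluating this infimum, which is never smaller than $\eta_{\rm C}/(2\varepsilon)$.

**Guarantees for iterative methods.** Suppose that after $t$ iterations a method returns $w\in K$ with suboptimality at most $\Delta^2/t^\gamma$. In [1], $\gamma=1$ for plain methods and $\gamma=2$ for accelerated ones. By Proposition 1 and Eq. (7), the best suplevel set has error at most

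$$\frac{\Delta\sqrt n}{\sqrt2\,t^{\gamma/2}}+\frac{\Delta^2}{2\varepsilon t^\gamma}.$$

This implies the discrete rate $\Delta\sqrt n/t^{\gamma/2}+\Delta^2/(\varepsilon t^\gamma)$ stated in [1].

## 5 Conclusion

The rounding guarantee for constrained total variation follows from testing near-optimality against one vector, with submodularity entering only through Eq. (5). The resulting bound is optimal for even $n$. It implies the bound stated in [1] for all parameters for which that bound is valid, and gives the optimal replacement for all remaining parameters.

## References

[1] K. S. Sesh Kumar, F. Bach and T. Pock. Fast decomposable submodular function minimization using constrained total variation. In *Advances in Neural Information Processing Systems*, 2019. Statements and numbering refer to arXiv:1905.11327.

[2] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5:186–196, 1980.

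[3] D. Chakrabarty, P. Jain and P. Kothari. Provable submodular minimization using Wolfe's algorithm. In *Advances in Neural Information Processing Systems*, 2014.

[4] F. Bach. Learning with submodular functions: a convex optimization perspective. *Foundations and Trends in Machine Learning*, 6(2–3):145–373, 2013.

[5] E. Bombieri, E. De Giorgi and E. Giusti. Minimal cones and the Bernstein problem. *Inventiones Mathematicae*, 7:243–268, 1969.

[6] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.
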